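# RADA: Communication-Adaptive Distributed Adam with Linear Speedup and Near-Optimal Uploads under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In communication-adaptive methods such as CADA, each worker decides whether its stochastic gradient is worth uploading. The guarantee stated for CADA is an $O(1/\sqrt K)$ rate under bounded gradients, with no speedup from the $M$ workers and no proven saving in uploads. This paper develops a randomized variant, RADA, for noise that has only a bounded $q$-th moment, $1<q\le2$. RADA attains the optimal nonconvex rate with linear speedup. For smooth local losses it makes $O(M+M^{\max\{1/2,\,2-2/q\}}\varepsilon^{-2})$ uploads to find an $\varepsilon$-stationary point. We prove that no equally fast protocol improves on this by more than a logarithmic factor, and that every equally fast protocol in which the server chooses the uploaders needs $\Omega(M\varepsilon^{-2})$ uploads. Adaptive communication therefore saves a polynomial factor in $M$ for every $q<2$.

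## 1 Introduction

Large models are commonly trained by adaptive variants of stochastic gradient descent (SGD), such as Adam [1] and AMSGrad [2]. Their advantage over SGD has been linked to heavy-tailed gradient noise [3]. When the data are spread over many devices, the cost of uploading gradients also becomes a concern.

Consider a server and $M$ workers that jointly solve
$$\min_{\theta\in\mathbb R^p}\ \mathcal L(\theta)=\frac1M\sum_{m=1}^M\mathcal L_m(\theta).\tag{1}$$
The local losses may be nonconvex and different from each other. Worker $m$ accesses $\mathcal L_m$ through a stochastic gradient $g_m(\theta;\xi_m)$. In one *iteration* each worker draws one sample. An *upload* is one message from one worker to the server.

Chen, Guo, Sun and Yin [4] proposed CADA, in which a worker stays silent while its gradient changes little. Their main theorem states that, for bounded stochastic gradients, the average squared gradient norm over $K$ iterations is $O(1/\sqrt K)$. The constant grows with the dimension and the maximal delay. As they point out, the bound has no linear speedup. It also does not quantify the uploads saved.

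*Our goal* is to obtain the optimal rate under much weaker noise assumptions, and to determine how many uploads this rate costs with and without adaptive communication.

### 1.1 Related work

The relevant literature falls into two groups. Write $T_\varepsilon=L\Delta/\varepsilon^2$, where $L$ is the smoothness constant and $\Delta$ is the initial gap.

#### 1.1.1 SGD with heavy-tailed gradients

**One machine.** If the $q$-th noise moment is at most $\sigma^q$, the optimal sample complexity for $\varepsilon\le\sigma$ has order $T_\varepsilon N_\varepsilon$, where $N_\varepsilon=(\sigma/\varepsilon)^{q/(q-1)}$ [3, 5, 6]. We say that a method using $O(T_\varepsilon N_\varepsilon/s)$ iterations has an *$s$-fold speedup*.

**Many machines.** Federated methods with clipping or adaptive updates are analyzed in [7, 8]. Wang, Liu and Luo [9] attain the optimal sample complexity with linear speedup and a near-optimal number of communication rounds. All workers communicate at every step of their method, which in our setting amounts to order $MT_\varepsilon$ uploads. To our knowledge, this is the best previous count at linear speedup.

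#### 1.1.2 Distributed optimization with few uploads

**The server selects.** Periodic averaging and client sampling choose the uploaders without seeing their new samples. For bounded variance, SCAFFOLD with momentum [10] gives an $s$-fold speedup with $O(M+(s+M^{2/3})T_\varepsilon)$ uploads. For exact gradients, $O(M+\sqrt M\,T_\varepsilon)$ component queries suffice [11, 12] and are necessary [13]. Such query lower bounds do not cover workers that inspect their gradients for free before deciding to speak.

**The workers select.** LAG [14], LASG [15] and CADA use deterministic triggers. Richtárik et al. [16] sharpen the rates of lazy aggregation but do not bound how often its trigger fires. Chen, Horváth and Richtárik [17] sample workers according to the norms of their updates. Their gain over uniform sampling is expressed by a trajectory-dependent factor, which may give no improvement.

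### 1.2 Our approach

Our method, **R**andomized communication-**A**daptive **D**istributed **A**dam (**RADA**), groups iterations into rounds. In round $t$ the server forms an aggregate $\nabla^t$ and, starting from $h^0=\hat v^0=0$, updates
$$\begin{aligned}
h^{t+1}&=\beta_1h^t+(1-\beta_1)\nabla^t,\\
v^{t+1}&=\beta_2\hat v^t+(1-\beta_2)(\nabla^t)^2,\qquad \hat v^{t+1}=\min\{\bar v,\max\{v^{t+1},\hat v^t\}\},\\
\theta^{t+1}&=\theta^t-\alpha\,(\epsilon_0I+\operatorname{diag}\hat v^{t+1})^{-1/2}h^{t+1}.
\end{aligned}\tag{2}$$
Here $\beta_1,\beta_2\in[0,1)$, $\epsilon_0>0$, and squares, minima and maxima are entrywise. For $\bar v=\infty$ this is the server update of CADA. A finite cap, as in AdaBound [18], stops one outlier from shrinking all later steps. We analyze both cases.

The main observation concerns the noise in a worker's gradient estimate. The cost of uniform sampling is governed by its second moment, while the cost of sampling by norm is governed by the square of its first moment. Under heavy tails these differ by a power of the speedup. Our contributions are as follows.

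**c1)** RADA attains the optimal rate with linear speedup, with no dependence on $p$ and no bound on the gradients or their dissimilarity (Theorem 1).

**c2)** We bound its uploads at every speedup $s$, and show that the bound is optimal over all protocols up to at most one factor $\log M$ (Theorems 1 and 3).

**c3)** We prove a polynomially larger lower bound for protocols in which the server selects the uploaders (Theorem 3).

The table gives the number of uploads at linear speedup, divided by $T_\varepsilon$. It takes $\bar L=L$ and $\sigma_1=\infty$ in the assumptions of Section 3, and $\varepsilon$ small.

| Tail index | Best server-selected protocol | RADA | Every protocol |
|---|---|---|---|
| $1<q\le4/3$ | $\Theta(M)$ | $O(\sqrt M)$ | $\Omega(\sqrt M)$ |
| $4/3<q<2$ | $\Theta(M)$ | $O(M^{2-2/q})$ | $\Omega\big(M^{2-2/q}/(\log M)^{2/q-1}\big)$ |
| $q=2$ | $\Theta(M)$ | $O(M)$ | $\Omega(M)$ |

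## 2 RADA: Randomized Communication-Adaptive Distributed Adam

We first explain why the upload rule of CADA has to be changed, and then construct the new rule.

### 2.1 The bias of the CADA rule

Under the rule CADA2 of [4], a worker evaluates its new sample at the current model and at the model of its last upload. It uploads if the squared difference of the two gradients exceeds $c\ge0$ times the average of the recent squared model changes. It also uploads if its last upload is $D$ iterations old. Otherwise the server reuses the stored gradient.

The same sample thus decides whether to upload and supplies the uploaded gradient. The proof in [4] treats the stored sample as unbiased, which need not be true.

**Proposition 1.** *There is a smooth convex problem with $M=p=1$ and bounded unbiased stochastic gradients on which CADA2, with $c=0$, $D=2$, $\beta_1<1/4$ and stepsize $\eta/\sqrt K$ for any fixed $\eta>0$, satisfies $\frac1K\sum_{k<K}\mathbb E|\mathcal L'(\theta^k)|^2\to1/4$.*

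These parameters are allowed by the nonconvex theorem of [4], so that theorem does not hold as stated. We use no result of [4] below.

### 2.2 Algorithm development of RADA

**Local estimates.** In round $t$, worker $m$ computes three independent minibatch gradients at $\theta^t$, each of size $b$. Let $X_m^t$ be their mean, and let $c_m^t$ be a member of a closest pair among the three. The worker sets
$$y_m^t=c_m^t+\operatorname{clip}_\lambda(X_m^t-c_m^t),\tag{3}$$
where $\operatorname{clip}_\lambda$ is the projection onto the ball of radius $\lambda$. The choice of center is the median device of Nemirovski and Yudin [19], and the clipping estimates follow [3].

**Reference rounds.** Let $H$ be a power of two. If $H$ divides $t$, all workers upload and $\nabla^t=\frac1M\sum_my_m^t$. Otherwise let $2^j$ be the largest power of two dividing $t$. We call $j$ the *scale* of $t$, and $t'=t-2^j$ its *reference*. This arrangement comes from nested and tree-based variance reduction [20, 21].

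**The upload rule.** Define the innovation and the threshold by
$$\delta_m^t=y_m^t-y_m^{t'},\qquad \tau^t=\frac M{n_j}\big(\bar L\|\theta^t-\theta^{t'}\|+\rho\varepsilon\big),\tag{4}$$
with constants given in Section 3. Worker $m$ uploads independently with probability $\pi_m^t=\min\{1,\|\delta_m^t\|/\tau^t\}$. If $\mathcal M^t$ is the set of uploaders, the server sets
$$\nabla^t=\nabla^{t'}+\frac1M\sum_{m\in\mathcal M^t}\frac{\delta_m^t}{\pi_m^t}.\tag{5}$$

**The rationale of RADA.** As in CADA, an innovation is compared with the movement of the model, and large innovations are always sent. Small ones are sent occasionally and reweighted, as in [17, 22], which removes the selection bias. The innovations telescope, so the clipping bias does not accumulate along references.

> **Algorithm 1 (RADA).** For $t=0,\dots,T-1$:
> 1. The server broadcasts $\theta^t$, and also $\tau^t$ if $H\nmid t$.
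> 2. Each worker computes $y_m^t$ by (3).
> 3. If $H\mid t$, each worker uploads $y_m^t$ and the server averages. Otherwise each worker uploads $\delta_m^t/\pi_m^t$ with probability $\pi_m^t$, and the server applies (5).
> 4. The server applies (2).
>
> Output $\hat\theta$, drawn uniformly from $\theta^0,\dots,\theta^{T-1}$.

**Computation and memory.** A run takes $K=3bT$ iterations, and every sample is evaluated once. All workers compute in every round. Each node stores $O(1+\log H)$ vectors, and silent workers send nothing, not even a norm.

## 3 Convergence Analysis of RADA

**Assumption 1.** The loss $\mathcal L$ is $L$-smooth, and $\mathcal L(\theta^0)-\mathcal L^\star\le\Delta$, where $\mathcal L^\star=\inf\mathcal L$. The local losses are differentiable, and for some $\bar L\in[L,\infty]$,
$$\frac1M\sum_m\|\nabla\mathcal L_m(\theta)-\nabla\mathcal L_m(\theta')\|^2\le\bar L^2\|\theta-\theta'\|^2\quad\text{for all }\theta\ne\theta'.$$

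**Assumption 2.** All samples are independent, and $\mathbb E\,g_m(\theta;\xi_m)=\nabla\mathcal L_m(\theta)$. For some $q\in(1,2]$, $\sigma\in(0,\infty)$, $\sigma_1\in(0,\infty]$ and all $\theta$,
$$\frac1M\sum_m\mathbb E\|g_m(\theta;\xi_m)-\nabla\mathcal L_m(\theta)\|^q\le\sigma^q,\qquad \frac1M\sum_m\mathbb E\|g_m(\theta;\xi_m)-\nabla\mathcal L_m(\theta)\|\le\sigma_1.$$

The values $\bar L=\infty$ and $\sigma_1=\infty$ impose no condition. Finite values serve only to reduce uploads. In particular, the setting of [4], where $\|g_m\|\le G_m$, is covered with $q=2$ and $\sigma^2=\frac1M\sum_mG_m^2$.

Put
$$r=1-1/q,\qquad \Lambda=\min\{M,\sqrt M\,\bar L/L\}.$$
Given an accuracy $0<\varepsilon\le\sqrt{L\Delta}$ and a target speedup $s\in[1,M]$, we choose
$$\begin{gathered}
T=\lceil T_\varepsilon\rceil,\qquad b=\Big\lceil\frac{(14\sigma/\varepsilon)^{1/r}}s\Big\rceil,\qquad \lambda=s\varepsilon,\qquad \alpha=\frac{(1-\beta_1)\sqrt{\epsilon_0}}{4L},\qquad H=2^{\lfloor\log_2(M/\Lambda)\rfloor},\\
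\rho=4+2\min\{s^r,7\sigma_1/\varepsilon\},\qquad n_j=4(\bar L/L)^2\sqrt H\,2^{3j/2}+4\rho^2\,2^{j/2}.
\end{gathered}\tag{6}$$
If $\bar L=\infty$, then $H=1$ and rule (4) is never used. Assumptions 1–2 and the choices (6) are in force throughout this section.

### 3.1 Key steps of the analysis

We begin with the local errors $e_m^t=y_m^t-\nabla\mathcal L_m(\theta^t)$.

**Lemma 1.** *Conditionally on the rounds before $t$,*
$$\mathbb E\Big\|\frac1M\sum_me_m^t\Big\|^2\le5\varepsilon^2,\qquad \mathbb E\Big(\frac1M\sum_m\|e_m^t\|\Big)^2\le\frac{\rho^2\varepsilon^2}4.$$

The first bound gives the speedup. The second gives the saving in uploads: it has order at most $s^{2r}\varepsilon^2$, although $\mathbb E\|e_m^t\|^2$ can have order $s\varepsilon^2$.

Next, with sums over $0\le t<T$, define
$$S=\sum_t\|\nabla\mathcal L(\theta^t)\|^2,\qquad W=\sum_t\|\theta^{t+1}-\theta^t\|^2,\qquad Y=\sum_t\|\nabla^t-\nabla\mathcal L(\theta^t)\|^2.$$

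**Lemma 2.** *We have $\mathbb EW<\infty$ and $\mathbb EY\le4L^2\,\mathbb EW+14T\varepsilon^2$. The expected number of uploads is at most $M+T(22\Lambda+28\rho^2)$.*

The term $W$ is absorbed by the following pathwise inequality. Its proof combines the moving-average argument of [23] with the descent inequality of [12].

**Lemma 3.** *With $\hat\kappa=(1+\max_i\hat v_i^T/\epsilon_0)^{1/2}$,*
$$\frac S{\hat\kappa}+10L^2W\le\frac{10L\,(\mathcal L(\theta^0)-\mathcal L^\star)}{1-\beta_1}+2Y.$$

### 3.2 Main convergence results

For $\bar v<\infty$, put $C_0=38(1+\bar v/\epsilon_0)^{1/2}/(1-\beta_1)$.

**Theorem 1 (nonconvex).** *RADA runs for $K=3bT$ iterations, and its expected number of uploads is*
$$O\Big(M+\frac{L\Delta}{\varepsilon^2}\Big[\Lambda+\min\Big\{s^{2-2/q},\frac{\sigma_1^2}{\varepsilon^2}\Big\}\Big]\Big).\tag{7}$$
*If $\bar v<\infty$, then $\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2\le C_0\varepsilon^2$. In particular, for $s=M$,*
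$$\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2\le C_0\cdot O\bigg(\frac{L\Delta}K+\Big(\frac{L\Delta\,\sigma^{q/(q-1)}}{MK}\Big)^{\frac{2q-2}{3q-2}}\bigg).\tag{8}$$
*The constants hidden in (7) and (8) are absolute. If $\bar v=\infty$, then $\mathbb E\|\nabla\mathcal L(\hat\theta)\|=O\big(\varepsilon\sqrt{1+L\Delta/\epsilon_0}\big)$, with a constant depending only on $\beta_1$.*

In the setting of [4], bound (8) reads $O\big(L\Delta/K+\sqrt{L\Delta\sigma^2/(MK)}\big)$. It has the linear speedup missing there, and contains neither the dimension nor a delay. At the sample complexity of [9], and for $\bar L=L$, bound (7) lowers the coefficient of $T_\varepsilon$ from $M$ to $M^{\max\{1/2,\,2-2/q\}}$.

Restarting extends the result to the Polyak–Łojasiewicz (PL) condition.

**Assumption 3.** For some $\mu\in(0,L]$ and all $\theta$, we have $\mathcal L(\theta)-\mathcal L^\star\le\|\nabla\mathcal L(\theta)\|^2/(2\mu)$.

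**Theorem 2 (PL condition).** *Under Assumptions 1–3, let $\bar v<\infty$ and $\Delta_I=2^{-I}\Delta$. Then $I$ consecutive runs of RADA, with geometrically decreasing accuracies, return a point with expected gap at most $\Delta_I$. They use*
$$O\Big(\frac L\mu\Big[I+\frac1s\Big(\frac{\sigma^2}{\mu\Delta_I}\Big)^{\frac q{2q-2}}\Big]\Big)\text{ iterations}\quad\text{and}\quad O\Big(I\Big[M+\frac L\mu\big(\Lambda+s^{2-2/q}\big)\Big]\Big)\text{ expected uploads},$$
*with constants depending only on $q$ and $C_0$.*

For $q=2$ and $s=M$, this is an asymptotic rate $O(1/(MK))$ with a number of uploads logarithmic in the accuracy.

## 4 Lower Bounds on the Number of Uploads

We use a model with free broadcasts, free local steps and unlimited message size. A public *board* holds all random seeds of the protocol and everything uploaded so far, including who uploaded when.

In each of $K$ iterations, every worker chooses a fixed finite number of query points, as a measurable function of the board and its own past. It receives the stochastic gradients at these points for one fresh sample. Then some workers upload, and an upload copies the sender's entire history to the board. The output $\hat\theta$ is a function of the final board.

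- In a *triggered* protocol, each worker decides whether to upload from the board and its own history. Examples are LAG, CADA and RADA.
- In a *polled* protocol, the uploaders are determined by the board alone. This special case includes periodic averaging and client sampling based on past uploads.

Let $U$ be the worst-case expected number of uploads over instances satisfying Assumptions 1–2 with $\theta^0=0$. Put $\ell_M=\log_2(2M)$.

**Theorem 3 (lower bounds).** *For each $q\in(1,2]$ there are $c,C>0$ with the following property. Let $M\ge2$, $T_\varepsilon\ge C$ and $\min\{\sigma,\sigma_1\}\ge C\varepsilon$. Fix $K$ and the number of queries per sample, set $s=T_\varepsilon N_\varepsilon/K$, and let $p$ be sufficiently large. Suppose that a triggered protocol satisfies $\mathbb P(\|\nabla\mathcal L(\hat\theta)\|\ge2\varepsilon)\le1/4$ on every instance. Then $K\ge cT_\varepsilon(1+N_\varepsilon/M)$ and*
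$$U\ge c\Big(M+T_\varepsilon\Big[\Lambda+\min\Big\{\frac{s^{2-2/q}}{\ell_M^{\,2/q-1}},\frac{\sigma_1^2}{\varepsilon^2\ell_M}\Big\}\Big]\Big).\tag{9}$$
*If the protocol is polled, then*
$$U\ge c\big(M+T_\varepsilon[\Lambda+s]\big).\tag{10}$$

The accuracy requirement follows from $\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2\le\varepsilon^2$ by Markov's inequality. Hence, for fixed $q$ and $C_0$, bound (7) is optimal within a factor $\ell_M$ at every speedup $1\le s\le\min\{M,N_\varepsilon\}$. It is optimal up to constants when $q\le4/3$, and when $q=2$ and $\sigma_1=\infty$.

The separation can also occur with finite variance, when the noise consists of rare spikes. Take $q=2$, $\bar L=L$, $s=M$ and $C\varepsilon\le\sigma_1\le M^{1/4}\varepsilon$. Then the coefficient of $T_\varepsilon$ is $O(\sqrt M)$ in (7) and $\Omega(M)$ in (10).

The hard function is a chain in the tradition of [24]. Its ingredients (separate blocks, a radial map, gates and weakly informative sign vectors) follow Peng, Tang and Jia [13]. Rarely informative samples come from [3, 5]. The term $\Lambda$ combines the split chains of [25] with the direct sums of [11]. What we add is an oracle whose information is both rare and weak, and an argument that counts uploads rather than queries. Silence can carry information, but there are only $2^{MK}$ upload patterns, and in high dimension we can control all of them at once.

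## 5 Conclusions

An unbiased randomized trigger gives communication-adaptive Adam the optimal nonconvex rate under heavy-tailed noise. At linear speedup and $q<2$, it needs polynomially fewer uploads than any server-selected protocol. A logarithmic gap between (7) and (9) remains in some regimes. The parameters (6) require the problem constants, and the lower bounds require high dimension. The analysis accommodates Adam's scaling without showing that it helps, and we have not tested RADA experimentally.

---

# Supplementary materials

## A Supporting Lemmas

**Fact 1.** Independent centered random vectors satisfy $\mathbb E\|\sum_iZ_i\|^q\le2^q\sum_i\mathbb E\|Z_i\|^q$ for $1\le q\le2$.

Indeed, with independent copies $Z_i'$ and random signs $\zeta_i$, Jensen's inequality gives
$$\mathbb E\Big\|\sum_iZ_i\Big\|^q\le\mathbb E\Big\|\sum_i\zeta_i(Z_i-Z_i')\Big\|^q\le\mathbb E\Big(\sum_i\|Z_i-Z_i'\|^2\Big)^{q/2}\le\sum_i\mathbb E\|Z_i-Z_i'\|^q.$$

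**Fact 2 (Chernoff).** A binomial variable $B$ satisfies $\mathbb P(B\ge z)\le2^{-z}$ for $z\ge6\,\mathbb EB$.

**Fact 3 (Kingman [26]).** A random walk from $0$ with i.i.d. increments of mean $-a<0$ and variance $v$ has expected supremum at most $v/(2a)$.

Let $u$ be uniform on $\{\pm d^{-1/2}\}^d$, and let $A\ge1$. An *$A$-copy* $\tilde u$ of $u$ is obtained by flipping each sign independently with probability $(1-1/A)/2$. Thus $\mathbb E[A\tilde u\mid u]=u$.

**Lemma 4.** *Let $z$, with $\|z\|\le1$, be a function of $l\le A^2/64$ conditionally independent $A$-copies of $u$ and of independent randomness. Then $\mathbb P(\langle u,z\rangle>1/4)\le e^{-d/128}$.*

*Proof.* Let $\mathbb Q$ be the law under which the copies are uniform and independent of $u$. By Hoeffding's inequality, the event has $\mathbb Q$-probability at most $e^{-d/32}$. Moreover, $\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2=(1+A^{-2})^{ld}\le e^{d/64}$. The Cauchy–Schwarz inequality gives the claim. ∎

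Fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. For unit vectors $u_1,\dots,u_n\in\mathbb R^d$ and $x=(x_1,\dots,x_n)\in(\mathbb R^d)^n$, define
$$\phi(x_i)=\frac{x_i}{\sqrt{1+\|x_i\|^2}},\qquad \gamma_0=1,\qquad \gamma_i=\langle u_i,\phi(x_i)\rangle,$$
$$f_i(x)=-\Psi(\gamma_{i-1})(1+\gamma_i),\qquad F(x)=\frac{\|x\|^2}{64}+\sum_{i=1}^nf_i(x).$$
We call $f_i$ the $i$-th *link*. Its gradient vanishes when $\gamma_{i-1}\le1/4$. Let $F_{\rm odd}$ and $F_{\rm even}$ consist of the odd and even links respectively, each with half of the quadratic term.

**Lemma 5.** *The functions $F$, $F_{\rm odd}$ and $F_{\rm even}$ are $L_0$-smooth for an absolute constant $L_0$, and $F(0)-\inf F\le2n$. If $\gamma_n\le1/4$, then $\|\nabla F(x)\|\ge1/128$.*

*Proof.* Differentiation gives $|\gamma_i|\le1$, $\|\nabla\gamma_i\|\le1$ and $\|\nabla^2\gamma_i\|\le6$. Each link therefore has a Hessian bounded by an absolute constant. Links of equal parity act on disjoint blocks, which proves smoothness. The gap bound follows from $F(0)=-1$ and $F\ge-2n$.

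Let $i$ be the first index with $\gamma_i<1/2$, and put $R=\sqrt{1+\|x_i\|^2}$. Since $\Psi(\gamma_{i-1})=1$ and $\Psi'\ge0$, there is $\omega\ge1$ such that
$$\nabla_{x_i}F=\frac R{32}\phi(x_i)-\frac\omega R\big(u_i-\gamma_i\phi(x_i)\big).$$
Using $\|\phi(x_i)\|^2=1-R^{-2}$, we obtain
$$\langle\phi(x_i)-u_i,\nabla_{x_i}F\rangle=\frac R{32}\big(1-R^{-2}-\gamma_i\big)+\frac\omega R\big(1-\gamma_i^2-\gamma_iR^{-2}\big).$$
Because $\gamma_i^2\le1-R^{-2}$, the second bracket is at least $1/(2R^2)$, and the first is at least $\gamma_i^2-\gamma_i\ge-1/4$. If $R\le2$, the sum is at least $1/16-1/64$. If $R\ge2$, the first bracket is at least $1/4$, and the sum is at least $1/64$. Finally, $\|\phi(x_i)-u_i\|\le2$. ∎

For $G,L'>0$, write
$$F^{[G,L']}(\theta)=\frac{L_0G^2}{L'}F\Big(\frac{L'\theta}{L_0G}\Big),$$
and likewise for the two halves. This function is $L'$-smooth, has gap at most $2nL_0G^2/L'$, and has gradient $G\nabla F$ at the rescaled point.

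## B Proof of Proposition 1

Let $\xi$ be a fair bit, with sample losses $2\theta$ for $\xi=0$ and $-2\theta+\log\cosh\theta$ for $\xi=1$. Then $\mathcal L=\frac12\log\cosh\theta$, and all stochastic gradients have absolute value in $[1,3]$. Start with an upload and $\theta^0=h^0=\hat v^0=0$.

Since $|h^{k+1}|\ge1-4\beta_1>0$, consecutive iterates differ. So in the iteration after an upload, the worker uploads exactly when $\xi=1$. After a skip it must upload.

The run thus splits into i.i.d. cycles. A cycle consists of a forced upload, a geometric number (with mean one) of uploads with $\xi=1$, and one skip. Its mean length is $3$, and the stored sample is $0$ in $\frac12+\frac14$ of its iterations on average. The long-run frequency of a stored $0$ is therefore $1/4$ almost surely.

Let $\omega_k=2$ if the stored sample is $0$, and $\omega_k=-1$ otherwise. This sequence does not depend on $K$. It bounds the stored gradient from above, and its averages tend to $-1/4$. Hence $h^{k+1}\le\bar\omega_k:=(1-\beta_1)\sum_{j\le k}\beta_1^{k-j}\omega_j$, and
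$$Z:=\sup_{k\ge0}\sum_{j<k}(\bar\omega_j+1/8)<\infty\quad\text{almost surely}.$$
The weights $(\epsilon_0+\hat v^{j+1})^{-1/2}$ are nonincreasing and lie in $[(\epsilon_0+9)^{-1/2},\epsilon_0^{-1/2}]$. Summation by parts gives
$$\theta^k\ge\frac\eta{\sqrt K}\Big(\frac k{8\sqrt{\epsilon_0+9}}-\frac Z{\sqrt{\epsilon_0}}\Big).$$
Thus $\min_{K^{3/4}\le k<K}\theta^k\to\infty$ almost surely. Since $\mathcal L'=\frac12\tanh$, bounded convergence finishes the proof. ∎

## C Proof of Lemma 1

Condition on the past, drop the index $t$, and put $\mu_m=\nabla\mathcal L_m(\theta)$. Let $d_1,d_2,d_3$ be the distances of worker $m$'s minibatch gradients from $\mu_m$. Set $a_m=\mathbb Ed_1$ and $\nu_m=(\mathbb Ed_1^q)^{1/q}\ge a_m$. Fact 1, convexity and the choice of $b$ give
$$\Big(\frac1M\sum_m\nu_m^q\Big)^{1/q}\le2\sigma b^{-r}\le\frac{\varepsilon s^r}7,\qquad \frac1M\sum_ma_m\le\min\Big\{\frac{\varepsilon s^r}7,\sigma_1\Big\}.\tag{11}$$

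Let $d_*$ be the median of the three distances. Two of the minibatch gradients lie within $d_*$ of $\mu_m$. A closest pair contains one of these two and has length at most $2d_*$. Hence $\|c_m-\mu_m\|\le3d_*$. Since $d_*^2\le\sum_{i<j}d_id_j$, independence and Minkowski's inequality yield
$$\mathbb E\|c_m-\mu_m\|^2\le27a_m^2,\qquad \mathbb E\|X_m-c_m\|^q\le(7\nu_m)^q.$$

The point $y_m$ lies on the segment from $c_m$ to $X_m$. It satisfies $\|y_m-X_m\|\le\lambda^{1-q}\|X_m-c_m\|^q$ and $\|y_m-c_m\|^2\le\lambda^{2-q}\|X_m-c_m\|^q$. As $\mathbb EX_m=\mu_m$, it follows that
$$\mathbb E\|e_m\|\le7a_m,\qquad \|\mathbb Ee_m\|\le\lambda^{1-q}(7\nu_m)^q,\qquad \mathbb E\|e_m\|^2\le54\nu_m^2+2\lambda^{2-q}(7\nu_m)^q.$$
Now use (11), $\lambda=s\varepsilon$ and $\sum_m\nu_m^2\le(\sum_m\nu_m^q)^{2/q}$ to get
$$\frac1M\sum_m\mathbb E\|e_m\|\le\Big(\frac\rho2-2\Big)\varepsilon,\qquad \frac1M\sum_m\|\mathbb Ee_m\|\le\varepsilon,$$
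$$\frac1{M^2}\sum_m\mathbb E\|e_m\|^2\le\frac{54}{49}\Big(\frac sM\Big)^{2r}\varepsilon^2+\frac{2s}M\varepsilon^2\le4\varepsilon^2.$$
The errors are independent across workers, so both averages in the lemma have variance at most $4\varepsilon^2$. Adding their squared means gives $5\varepsilon^2$ and $((\rho/2-2)^2+4)\varepsilon^2\le\rho^2\varepsilon^2/4$. ∎

## D Proof of Lemma 2

For a round $t$ of scale $j$, define
$$z^t=\frac1M\sum_{m\in\mathcal M^t}\frac{\delta_m^t}{\pi_m^t}-\frac1M\sum_m\delta_m^t,\qquad D^t=\frac1M\sum_m\|\delta_m^t\|,\qquad \Gamma^t=\bar L\|\theta^t-\theta^{t'}\|+\rho\varepsilon.$$
By Assumption 1, $D^t\le\bar L\|\theta^t-\theta^{t'}\|+E^t$, where $E^t=\frac1M\sum_m(\|e_m^t\|+\|e_m^{t'}\|)$. Lemma 1 gives $\mathbb E(E^t)^2\le\rho^2\varepsilon^2$.

Condition on everything before the upload coins of round $t$. Then $z^t$ has mean zero and second moment at most $M^{-2}\sum_m\tau^t\|\delta_m^t\|=\Gamma^tD^t/n_j$. The conditional mean of $|\mathcal M^t|$ is at most $n_jD^t/\Gamma^t\le n_j(1+E^t/(\rho\varepsilon))$. Taking expectations and using $2\Gamma D\le\Gamma^2+D^2$ gives
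$$\mathbb E\|z^t\|^2\le\frac2{n_j}\big(\bar L^2\,\mathbb E\|\theta^t-\theta^{t'}\|^2+\rho^2\varepsilon^2\big),\qquad \mathbb E|\mathcal M^t|\le2n_j.\tag{12}$$

Let $\bar y^t=\frac1M\sum_my_m^t$. The difference $\nabla^t-\bar y^t$ vanishes when $H\mid t$. Otherwise it equals $\nabla^{t'}-\bar y^{t'}+z^t$. Together with (12) and Lemma 1, this shows by induction that all iterates are square integrable, so $\mathbb EW<\infty$.

When the recursion is unrolled, a term $z^u$ of scale $j$ appears exactly in the rounds $u\le t<u+2^j$. The $z^u$ are martingale differences and hence orthogonal. Therefore
$$\sum_t\mathbb E\|\nabla^t-\bar y^t\|^2\le\sum_j2^j\sum_{u<T\text{ of scale }j}\mathbb E\|z^u\|^2.$$
There are at most $T/2^j$ rounds of scale $j$. Their intervals $[u',u)$ are disjoint and have length $2^j$, so $\sum_u\|\theta^u-\theta^{u'}\|^2\le2^jW$. Over $0\le j<\log_2H$ we have $\sum_j2^{j/2}\le2.5\sqrt H$ and $\sum_j2^{-j/2}\le3.5$. By (12) and the choice of $n_j$,
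$$\sum_t\mathbb E\|\nabla^t-\bar y^t\|^2\le2\,\mathbb EW\sum_j\frac{4^j\bar L^2}{n_j}+2T\varepsilon^2\sum_j\frac{\rho^2}{n_j}\le2L^2\,\mathbb EW+2T\varepsilon^2.$$
Lemma 1 now gives $\mathbb EY\le2(2L^2\,\mathbb EW+2T\varepsilon^2)+10T\varepsilon^2$, as claimed.

If $H=1$, there are $MT\le2\Lambda T$ uploads. If $H\ge2$, then $M/H\le2\Lambda$ and $(\bar L/L)^2H\le\Lambda$. By (12), the expected number of uploads is then at most
$$M\lceil T/H\rceil+2T\sum_j2^{-j}n_j\le M+T\big(M/H+20(\bar L/L)^2H+28\rho^2\big)\le M+T(22\Lambda+28\rho^2).\qquad∎$$

## E Proof of Lemma 3

Write $G^t=\nabla\mathcal L(\theta^t)$, $d^t=h^{t+1}-G^t$, $L_\beta=L/(1-\beta_1)$ and $\Delta'=\mathcal L(\theta^0)-\mathcal L^\star$. With $G^{-1}=G^0$ and $d^{-1}=-G^0$,
$$d^t=\beta_1d^{t-1}+(1-\beta_1)\Big[\nabla^t-G^t+\frac{\beta_1}{1-\beta_1}(G^{t-1}-G^t)\Big].$$
Apply convexity of the squared norm, sum over $t$, and use $\|G^0\|^2\le2L\Delta'$. This gives
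$$\sum_t\|d^t\|^2\le2L_\beta\Delta'+2Y+2L_\beta^2W.\tag{13}$$

The step is $\theta^{t+1}-\theta^t=-P_th^{t+1}$, where $(\eta/\hat\kappa)I\preceq P_t\preceq\eta I$ and $\eta=1/(4L_\beta)$. Write $\|x\|_P^2=x^\top Px$. Smoothness and polarization give
$$\mathcal L(\theta^{t+1})-\mathcal L(\theta^t)\le\tfrac12\big(\|d^t\|_{P_t}^2-\|G^t\|_{P_t}^2-\|h^{t+1}\|_{P_t}^2\big)+\tfrac L2\|\theta^{t+1}-\theta^t\|^2.$$
Also $\|h^{t+1}\|_{P_t}^2\ge\|\theta^{t+1}-\theta^t\|^2/\eta$. Multiplying by $2/\eta$ and summing yields
$$S/\hat\kappa+12L_\beta^2W\le8L_\beta\Delta'+\sum_t\|d^t\|^2.$$
Insert (13) and use $L_\beta\ge L$. ∎

## F Proof of Theorem 1

Bound (7) is Lemma 2, since $\Lambda\ge1$. Lemmas 2 and 3 give
$$\mathbb E[S/\hat\kappa]+2L^2\,\mathbb EW\le\frac{10L(\mathcal L(\theta^0)-\mathcal L^\star)}{1-\beta_1}+28T\varepsilon^2\le\Phi:=\frac{38T\varepsilon^2}{1-\beta_1}.\tag{14}$$
If $\bar v<\infty$, then $\hat\kappa\le(1+\bar v/\epsilon_0)^{1/2}$, so $\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2=\mathbb ES/T\le C_0\varepsilon^2$.

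For $s=M$ we have $K\le6T_\varepsilon+6T_\varepsilon(14\sigma/\varepsilon)^{1/r}/M$. One of the two terms is at least $K/2$. Solving for $\varepsilon^2$ in each case gives (8).

Now let $\bar v=\infty$. Every entry of $\hat v^T$ is at most $\max_t\|\nabla^t\|^2$, so $\hat\kappa\le1+(\sqrt S+\sqrt Y)/\sqrt{\epsilon_0}$. Lemma 2 and (14) give $\mathbb EY\le3\Phi$. By Cauchy–Schwarz, $z=\mathbb E\sqrt S<\infty$ satisfies
$$z^2\le\mathbb E[S/\hat\kappa]\,\mathbb E\hat\kappa\le\Phi\big(1+(z+\sqrt{3\Phi})/\sqrt{\epsilon_0}\big).$$
Young's inequality then gives $z^2\le4\Phi(1+\Phi/\epsilon_0)$. The last claim follows from $\mathbb E\|\nabla\mathcal L(\hat\theta)\|\le z/\sqrt T$ and $T\varepsilon^2\le2L\Delta$. ∎

## G Proof of Theorem 2

Run $i=0,\dots,I-1$ starts from the previous output, with $h$ and $\hat v$ reset. It uses the gap parameter $\Delta_i=2^{-i}\Delta$ and the accuracy $\varepsilon_i^2=\mu\Delta_i/C_0$.

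The first inequality of (14) holds conditionally on the starting point and is linear in its gap. So if the expected starting gap is at most $\Delta_i$, the output has expected squared gradient norm at most $C_0\varepsilon_i^2=\mu\Delta_i$. By Assumption 3, its expected gap is at most $\Delta_{i+1}$.

Every run has $T=\lceil C_0L/\mu\rceil$. Summing (7), and summing the iteration counts $3T(1+(14\sigma/\varepsilon_i)^{1/r}/s)$ as a geometric series, gives the stated bounds. ∎

## H Proof of Theorem 3

All hidden vectors below are independent and uniform on $\{\pm d^{-1/2}\}^d$. Probabilities include their choice, which is enough for a worst-case bound. Unused coordinates of $\mathbb R^p$ are ignored.

A *schedule* specifies who uploads in each iteration, so there are $2^{MK}$ schedules. In the *forced run* of a schedule, the protocol's query and output maps are used, but uploads follow the schedule. We extend these maps arbitrarily to histories that the protocol never produces.

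### H.1 A noisy instance

Give every worker the loss $F^{[G,L]}$, with $G=256\varepsilon$ and $n=\lfloor T_\varepsilon/(2^{17}L_0)\rfloor$. Assumption 1 holds, and $n\ge cT_\varepsilon$ when $C$ is large.

Fix $A\ge1$ and $\pi\in(0,1]$. A sample consists of a Bernoulli$(\pi)$ bit $B$ and fresh $A$-copies $\tilde u_1,\dots,\tilde u_n$. We call it a *hit* if $B=1$, and we put $\hat u_i=AB\tilde u_i/\pi$. At the rescaled query $x$, let
$$\iota=1+\max\{0\le j\le n:\gamma_j>1/4\}.\tag{15}$$
With $\iota$ held fixed, the oracle returns
$$G\,\nabla\Big(\frac{\|x\|^2}{64}+\sum_{j<\iota}f_j+\hat f_\iota\Big)(x).$$
Here $\hat f_\iota$ is $f_\iota$ with $u_\iota$ replaced by $\hat u_\iota$, and $\hat f_{n+1}=0$.

Links after $\iota$ have zero gradient, and $f_\iota$ is affine in $u_\iota$, so the oracle is unbiased. Its error is zero if $\iota=n+1$, and otherwise at most $G(1+\|\Psi'\|_\infty)\|\hat u_\iota-u_\iota\|$. The last norm has mean at most $2A$ and $L^q$-norm at most $2A\pi^{-r}$. With $C_1=512(1+\|\Psi'\|_\infty)$, Assumption 2 therefore holds whenever
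$$C_1A\le\min\{\sigma_1/\varepsilon,\ \pi^r\sigma/\varepsilon\}.\tag{16}$$

**Levels.** Put $Z=\lfloor A^2/64\rfloor+1$. The board *sees* the samples in uploaded histories. A worker sees these and its own earlier samples. Define levels and labels recursively in time:

- The *level* of a party is the least $i\ge1$ such that it sees fewer than $Z$ hits with label $i$.
- The *label* of a sample is the level of its worker just before drawing it.

Levels and labels depend only on the past bits $B$ and the past schedule. A party that sees a sample also sees everything its worker saw when drawing it. Hence a party at level $i$ sees only labels at most $i$.

**Lemma 6.** *If (16) holds and $d$ is large enough, the final level of the board exceeds $n$ with probability at least $2/3$.*

*Proof.* Fix a schedule and condition on all bits $B$, so that all labels are fixed. *Truncate* the forced run as follows: for a sample with label $i$, restrict the maximum in (15) to $j<i$. The answers to this sample then depend only on its queries, on the vectors $u_j$ with $j<i$ and their copies, and, if it is a hit, on its copy of $u_i$.

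By induction on time, everything known to a party at level $i$ in the truncated run is a function of three things:

- the seeds;
- the vectors $u_j$ with $j<i$, and their copies;
- a fixed set of at most $Z-1\le A^2/64$ copies of $u_i$.

By Lemma 4, a query or output of this party has $\gamma_j>1/4$, for a given $j\ge i$, with probability at most $e^{-d/128}$. Take a union bound over all schedules, queries, outputs and indices $j$. Their number does not depend on $d$. So for large $d$, with probability at least $11/12$, none of these events occurs in any truncated run.

On this good event, truncation never changes an answer. By induction on time, the actual run then coincides with the truncated run of the schedule it realizes. If the final board level is at most $n$, the output has $\gamma_n\le1/4$, and Lemma 5 gives $\|\nabla\mathcal L(\hat\theta)\|\ge2\varepsilon$. A final level at most $n$ thus has probability at most $1/4+1/12$. ∎

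### H.2 Iterations and polled protocols

Take $A=1$ and $\pi=C_1^{1/r}/N_\varepsilon$. For $C\ge C_1$, we have $\pi\le1$ and (16) holds. Here $Z=1$, so passing level $n$ requires $n$ hits in distinct iterations. Lemma 6 gives $K\ge n$ and $\pi MK\ge2n/3$. This proves the bound on $K$ for every triggered protocol.

Now suppose that the protocol is polled. Let $V^k$ and $V_m^k$ be the levels of the board and of worker $m$ at the start of iteration $k$. Let $B_m^k$ be the worker's bit, and $\mathcal M^k$ the set of uploaders. Since $Z=1$, a level is one more than the largest label of a visible hit, or $1$ if there is none. Therefore
$$V^{k+1}=\max\Big\{V^k,\max_{m\in\mathcal M^k}(V_m^k+B_m^k)\Big\},\qquad V_m^{k+1}=\max\{V^{k+1},V_m^k+B_m^k\}.$$

Fix $\beta\ge2\pi$. For an upload by $m$ in iteration $k$, let $k^-$ be the iteration of its previous upload, or $0$ if there is none. Set
$$Q_m^k=\max_{k^-<j\le k+1}\ \sum_{i=j}^k(B_m^i-\beta)\ \ge0.$$
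If $V^{k+1}>V^k$, then $V^{k+1}=V_m^k+B_m^k$ for some uploader $m$. Let $j\le k$ be the last index with $V_m^j=V^j$. This equality holds at $k^-+1$, so $j>k^-$. The recursion gives
$$V^{k+1}=V^j+\sum_{i=j}^kB_m^i\le V^j+\beta(k+1-j)+Q_m^k.$$
By induction, $V^{K+1}-1\le\beta K+\sum_{\text{uploads}}Q_m^k$.

Fix $m$ and $k^-<k$, and consider the event that $m$ uploads at $k$ with previous upload at $k^-$. In a polled protocol, this event is independent of the bits $B_m^i$ with $k^-<i\le k$. Indeed, these samples cannot influence the board until $m$ is polled again. By Fact 3, the conditional mean of $Q_m^k$ on this event is at most $\pi/(2(\beta-\pi))\le\pi/\beta$. Lemma 6 now yields
$$2n/3\le\beta K+\pi U/\beta.$$
If $n\ge6\pi K$, the choice $\beta=n/(3K)$ gives $U\ge n^2/(9\pi K)$. Otherwise $n^2/(9\pi K)<n$. In both cases,
$$U\ge\frac{n^2}{9\pi K}-n\ge cT_\varepsilon s-n.\tag{17}$$

### H.3 Triggered protocols

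Let $w=\lceil4K/n\rceil$, which is at most $5K/n$ because $K\ge n$. Let $\pi=\min\{1,\ell_M/w\}$, and define $A$ by equality in (16). Then $1\le\pi w\le\ell_M$. We claim that
$$U\ge\frac n4\Big(\frac{A^2}{384\,\pi w}-1\Big).\tag{18}$$
This is trivial if $A<1$, so assume $A\ge1$.

Let $k_i\le K+1$ be the first iteration at whose start some worker has level at least $i$, where $K+1$ denotes the end of the run. On the event of Lemma 6, all of $k_1,\dots,k_{n+1}$ exist. Let $U_i$ count the uploads in the window $[k_i,k_{i+1})$.

At the start of iteration $k_{i+1}$, some worker sees $Z$ hits with label $i$. All of them were drawn in the window, either by that worker or by one that uploaded in the window. Thus at most $U_i+1$ workers together have at least $Z\ge A^2/64$ hits in the window.

Extend the bit sequences beyond iteration $K$. Call $i\le n$ *lucky* if $k_i$ exists and some worker has at least $6\pi w$ hits in $[k_i,k_i+w)$. This is impossible if $\pi=1$. Otherwise $\pi w=\ell_M$. The event $\{k_i=k\}$ is determined before iteration $k$, so by Fact 2, index $i$ is lucky with probability at most $M2^{-6\ell_M}\le1/64$. By Markov's inequality, more than $n/4$ indices are lucky with probability at most $1/16$.

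The windows are disjoint, so at most $K/w\le n/4$ of them are longer than $w$. Hence, with probability at least $2/3-1/16>1/2$, at least $n/2$ windows are neither long nor lucky. Each of these satisfies $6\pi w(U_i+1)\ge A^2/64$. This proves (18).

Finally, $\sigma/\varepsilon=N_\varepsilon^r$ and $N_\varepsilon/w\ge cs$, so
$$\frac{A^2}{\pi w}=\frac1{C_1^2}\min\Big\{\frac{(N_\varepsilon/w)^{2r}}{(\pi w)^{1-2r}},\frac{\sigma_1^2}{\varepsilon^2\pi w}\Big\}\ge c\min\Big\{\frac{s^{2r}}{\ell_M^{1-2r}},\frac{\sigma_1^2}{\varepsilon^2\ell_M}\Big\}.\tag{19}$$

### H.4 Two instances without noise

**The term $M$.** Split $\theta$ into $M$ blocks, and let
$$\mathcal L_m(\theta)=\tfrac L2\|\theta\|^2-3\varepsilon\sqrt M\langle u_m,\theta_{(m)}\rangle.$$
The gap is $9\varepsilon^2/(2L)\le\Delta$, so Assumption 1 holds.

In a forced run where $m$ never uploads, the output is independent of $u_m$. Apply Lemma 4 with no copies, and take a union bound over schedules and workers. For large $d$, with probability at least $11/12$, every worker that is silent throughout the actual run satisfies $\langle u_m,\hat\theta_{(m)}\rangle\le\|\hat\theta_{(m)}\|/4$. For such a worker, block $m$ of the gradient satisfies
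$$\big\|L\hat\theta_{(m)}-3\varepsilon u_m/\sqrt M\big\|^2\ge\frac{15}{16}\cdot\frac{9\varepsilon^2}M>\frac{8\varepsilon^2}M.$$
If half of the workers are silent, then $\|\nabla\mathcal L(\hat\theta)\|\ge2\varepsilon$. So with probability at least $2/3$, more than $M/2$ workers upload. Hence $U\ge M/3$.

**The term $\Lambda T_\varepsilon$.** Form $P=\lfloor M/2\rfloor\ge M/3$ pairs of workers, and set
$$G=256\varepsilon\sqrt{2/P},\qquad L'=\frac{L\Lambda}{2M},\qquad n'=\Big\lfloor\frac{\Lambda T_\varepsilon}{2^{19}L_0M}\Big\rfloor.$$
We show that $U\ge Mn'/9$, and may assume $n'\ge1$.

Pair $a$ has its own variables and its own chain of length $n'$, with hidden vectors $u_{a,j}$. Its two workers hold $MF_{\rm odd}^{[G,L']}$ and $MF_{\rm even}^{[G,L']}$. A leftover worker holds zero. Then $\mathcal L$ is the direct sum of the $P$ scaled chains. It is $L'$-smooth with $L'\le L$, and its gap is at most $\Delta$. The local condition in Assumption 1 holds because $2ML'^2\le\bar L^2$.

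Fix a schedule, and let $i_a^k$ be one plus the number of uploads by pair $a$ before iteration $k$. Truncate the forced run by deleting, in iteration $k$, the links $j>i_a^k$ of chain $a$. Every answer of pair $a$ that is on the board was obtained at a smaller value of this counter. So the board at the start of iteration $k$ is independent of $u_{a,j}$ for $j\ge i_a^k$.

Suppose that a worker holds a deleted link $j$. The vector $u_{a,j-1}$ occurs only in that link, which has been deleted so far, and in link $j-1$, which belongs to the partner. Since $j-1\ge i_a^k$, the worker's queries are independent of $u_{a,j-1}$. Likewise, the output is independent of $u_{a,n'}$ if pair $a$ uploads fewer than $n'$ times.

Apply Lemma 4 and a union bound as before. For large $d$, with probability at least $11/12$, all the corresponding values $\gamma$ are at most $1/4$ in all truncated runs. Deleted links then have zero gradient, so the actual run equals the truncated run of its schedule.

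On this event, if $P/2$ pairs upload fewer than $n'$ times each, Lemma 5 gives $\|\nabla\mathcal L(\hat\theta)\|^2\ge(P/2)(G/128)^2=4\varepsilon^2$. Hence $U\ge\frac23\cdot\frac P2\,n'\ge Mn'/9$.

Together, the two instances give $U\ge c(M+\Lambda T_\varepsilon)$. In particular $U\ge cn$, which absorbs the subtracted terms in (17) and (18). Combining this bound with (18)–(19) proves (9), and combining it with (17) proves (10). ∎
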